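# Oracle lower bounds for solving Markov zero-sum stopping games by one-player problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The forward algorithm of Le [1] computes the value of a discounted zero-sum stopping game on an $n$-state continuous-time Markov chain by solving at most $n$ one-player stopping problems. We consider all algorithms that access the generator only through such problems, posed on the same chain with arbitrary payoffs and positive discount rates. We prove that deterministic algorithms of this kind need exactly $n-1$ problems in the worst case, which is enough to recover the whole generator. For large $n$, randomized ones need more than $n/6$ problems to reach accuracy $n^{-16n}$ with constant probability. We also show that the forward algorithm solves exactly $(n-1)(n+2)/2$ linear systems in the worst case, and that a simple random walk attains this number.

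## 1 Introduction

Let $(X_t)_{t\ge0}$ be a continuous-time Markov chain with generator $\mathcal Q=(Q(x,y))_{x,y\in E}$ on a set $E$ of $n\ge2$ states. Fix a discount rate $\beta>0$ and payoffs $0\le\psi\le\phi$ on $E$. We study the game with expected payoff
$$R_x(\tau,\gamma):=\mathbb E_x\big[e^{-\beta\tau}\psi(X_\tau)\mathbf 1_{\tau\le\gamma}+e^{-\beta\gamma}\phi(X_\gamma)\mathbf 1_{\tau>\gamma}\big]$$
and value $V(x):=\sup_\tau\inf_\gamma R_x(\tau,\gamma)=\inf_\gamma\sup_\tau R_x(\tau,\gamma)$, where $\tau$ and $\gamma$ range over stopping times. We write $h(S)$ for the first hitting time of $S\subset E$.

Building on the one-player algorithm of Irle [2] and Miclo & Villeneuve [3], Le [1] computes $V$ from the optimal stopping problems
$$V_k(x):=\sup_\tau R_x(\tau,h(S_k)),\tag{1.1}$$
where $S_0:=\emptyset$, $S_1:=\{V_0>\phi\}\cup\{\phi=\psi\}$ and, for $k\ge1$,
$$S_{k+1}:=\big(S_k\cap\{\mathcal Q[V_k]-\beta V_k\ge0\}\big)\cup\{\phi=\psi\}.\tag{1.2}$$
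At most $n$ of these problems are solved, and the total number of linear systems is bounded in [1] by $n^2$.

Could a better choice of one-player problems solve the game much sooner? There is a lot of freedom. One may alternate between the players, change the payoffs, add running rewards, penalize an obstacle, or extrapolate from all earlier value functions. We allow all of this. In one *call*, an algorithm poses any such problem on the chain $X$ and receives its value function $v$ together with $\mathcal Q[v]$. The algorithm knows $\beta,\psi,\phi$ and may compute without limit, but it has no other access to $\mathcal Q$. The scheme (1.1)–(1.2) is of this kind. Our results are the following.

1. **Deterministic algorithms need exactly $n-1$ calls** to compute $V$ in the worst case (Theorem 3.3). With $n-2$ calls they cannot always decide whether one given state lies in $\{V=\psi\}$ or in $\{V=\phi\}$. So, in this model, Le's scheme is optimal up to one call.
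2. **Randomization saves at most a constant factor** (Theorem 3.6). For an explicit random generator, $n/6$ calls give $V$ to accuracy $n^{-16n}$ with probability only $O(1/n)$.
3. **The forward algorithm solves exactly $(n-1)(n+2)/2$ linear systems** in the worst case (Theorem 4.1).

Nested schemes such as (1.1)–(1.2) go back to Hoffman & Karp [4]. For double obstacle problems, Bokanowski, Maroso & Zidani [5] analysed one with a quadratic upper bound on the number of linear systems. Reisinger & Witte [6] showed that one-player policy iteration can take linearly many steps, because the free boundary may advance by one node at a time. The example behind our third result uses their mechanism in both loops. All these works concern particular algorithms.

Lower bounds against arbitrary algorithms are known in the matrix–vector product model, for linear systems (Braverman, Hazan, Simchowitz & Woodworth [7]; Dereziński, Epperly & Meyer [8]) and for matrix games (Wu & Fang [9]). They are also known for unstructured matrix games with best-response oracles (Hazan & Koren [10]). These do not apply here: a single call already solves a linear system, or a whole obstacle problem, and the game must come from a Markov chain. We know of no earlier lower bound for this model. We borrow two general methods, the resisting oracle of Nemirovski & Yudin [11] and the planting of a hidden solution in a random matrix, as in Simchowitz, El Alaoui & Recht [12].

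Both lower bounds rest on one observation. At a given state, the value of a one-player problem is a convex or concave function of the continuation value. The value of the game is clipped on both sides and is neither. We give the gaps $\phi(x)-\psi(x)$ widely separated sizes, and use this mismatch at one scale after another to keep $V$ outside the span of the functions computed so far.

Section 2 defines the model and a family of chains. Section 3 proves the lower bounds, for deterministic algorithms in Subsection 3.1 and for randomized ones in Subsection 3.2. Subsection 3.3 bounds the steps of the forward algorithm and discusses the scope of the results. Section 4 contains the extremal example.

## 2 Settings and preliminary results

We write $\|z\|$ for the maximum norm, $\|z\|_B:=\max_{x\in B}|z(x)|$, and $e_x$ for the coordinate vectors. The projection of $\mathbb R$ onto a closed interval $I$ is $\Pi_I$. For a vector $a$ and a linear form $\ell$, the matrix of $z\mapsto\ell(z)a$ is $a\otimes\ell$.

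Let $(I_x)_{x\in E}$ be non-empty closed intervals, $\kappa:E\to(0,\infty)$ a discount rate and $f\in\mathbb R^E$ a running reward. Consider the problem of finding $v$ such that, for all $x$, we have $v(x)\in I_x$ and
$$\begin{cases}(\mathcal Q[v]-\kappa v+f)(x)\le0&\text{if }v(x)<\sup I_x,\\ (\mathcal Q[v]-\kappa v+f)(x)\ge0&\text{if }v(x)>\inf I_x.\end{cases}\tag{2.1}$$
For any $\lambda\ge0$, this is equivalent to
$$\forall x\in E,\qquad v(x)=\Pi_{I_x}\Big(\frac{f(x)+\lambda v(x)+\mathcal Q[v](x)}{\lambda+\kappa(x)}\Big).\tag{2.2}$$
When $\lambda\ge\max_x|Q(x,x)|$, the right-hand side is a contraction, so there is a unique solution. For $I_x=[\psi(x),\phi(x)]$, $\kappa=\beta$ and $f=0$, the solution is $V$ by the verification theorem [1, Theorem 2.5].

A **call** is a problem (2.1) in which each $I_x$ is a point, a half-line or $\mathbb R$. Its **reply** is $(v,\mathcal Q[v])$. A point means forced stopping, a half-line lets one of the players stop, and $\mathbb R$ forbids stopping. Calls thus include the optimal stopping problems of either player, linear systems with boundary values, and products $\mathcal Q[u]$. They even include games in which no state is open to both players. The function $V_k$ corresponds to $I_x=\{\phi(x)\}$ on $S_k$ and $I_x=[\psi(x),\infty)$ elsewhere.

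A deterministic algorithm chooses each call, and finally its output, as a function of $\beta,\psi,\phi$ and the earlier replies. For a randomized algorithm, these functions are Borel and may also depend on an independent random seed.

Since $\mathcal Q[\mathbf 1]=0$, the products $\mathcal Q[e_y]$ for $n-1$ states $y$ determine $\mathcal Q$. Hence **$n-1$ calls always suffice**. Multiplying $\mathcal Q,\beta,\kappa,f$ by a common positive constant changes no solution, so we take $\beta=1$ in the proofs of the lower bounds.

We now describe the games used there. Put $m:=n-1$ and $E:=\{0,1,\dots,m\}$. Given $g_1,\dots,g_m\in(0,1]$, set
$$\psi(0)=2,\quad\phi(0)=3,\qquad\psi(x)=1,\quad\phi(x)=1+g_x/2\quad(1\le x\le m).$$
Given $\delta_1,\dots,\delta_m>0$ with $\varepsilon_x:=3m\delta_x\le1/400$, let $\bar G$ be the $m\times m$ matrix with $\bar G(x,y)=\delta_x$ for $y\ne x$ and $\bar G\mathbf 1=0$. Define
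$$\mathcal G:=\{G\in\mathbb R^{m\times m}:\ |G(x,y)-\bar G(x,y)|<\delta_x\text{ for all }x,y\}.$$
Every $G\in\mathcal G$ has positive off-diagonal entries and satisfies
$$\sum_y|G(x,y)|\le\varepsilon_x.\tag{2.3}$$
It therefore defines a Markov generator by
$$Q(0,\cdot)=0,\qquad Q(x,y)=G(x,y)-\mathbf 1_{x=y},\qquad Q(x,0)=1-\sum_yG(x,y)\qquad(x,y\ge1).$$

As $0$ is absorbing, the value $v(0)$ in (2.1) does not depend on $G$. From here to the end of Subsection 3.2, we represent a solution by the vector $(v(x)-v(0))_{1\le x\le m}$, again denoted by $v$. In these coordinates $\mathcal Q[v]=Gv-v$, so a reply amounts to the pair $(v,Gv)$. Equation (2.2) with $\lambda=1$ turns a call into
$$v=F(Gv),\qquad F(s)=(F_x(s(x)))_{1\le x\le m},\tag{2.4}$$
where **each $F_x$ is 1-Lipschitz, piecewise affine with finitely many pieces, and convex or concave**. We allow every such $F$ as a call. By (2.3), equation (2.4) has a unique solution.

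For the game, the value at $0$ is $2$, and (2.2) becomes
$$V=H(GV),\qquad H_x(s):=-1+g_x\,c(s/g_x),\qquad c:=\tfrac12\Pi_{[0,1]}.\tag{2.5}$$
In particular $\|V\|\le1$. The value at $x$ touches $\psi$ when $V(x)=-1$, and it touches $\phi$ when $V(x)=-1+g_x/2$.

**Lemma 2.1.** *Let $v$ solve the call $F$ for $G\in\mathcal G$.*

*(i) If $G'\in\mathcal G$ and $G'v=Gv$, then $G'$ gives the same reply to $F$.*

*(ii) For $\alpha\ne0$, the map $s\mapsto F(\alpha s)/\alpha$ is a call, and its solution is $v/\alpha$.*

*Proof.* The rescaling preserves the required properties of $F_x$, possibly exchanging convexity and concavity. Both claims then follow from uniqueness in (2.4). ∎

Throughout, $T:=\{-2,-1,2,3\}$.

**Lemma 2.2.** *If $\Phi:\mathbb R\to\mathbb R$ is convex or concave, then $|\Phi(t)-c(t)|\ge1/16$ for some $t\in T$.*

*Proof.* If $\Phi$ is convex, then $\Phi(2)-\frac14\Phi(-1)-\frac34\Phi(3)\le0$. If it is concave, then $\frac34\Phi(-2)+\frac14\Phi(2)-\Phi(-1)\le0$. With $c$ in place of $\Phi$, both expressions equal $1/8$. In each of them the absolute values of the coefficients sum to $2$. ∎

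## 3 The lower bounds

### 3.1 First case: deterministic algorithms

We need a quantitative way to say that $V$ lies outside a subspace $W\subset\mathbb R^m$. For $B\subset\{1,\dots,m\}$ and $M\ge1$, call $(W,V)$ **$M$-controlled on $B$** if $\dim W=|B|-1$ and
$$\forall w\in W,\ \forall\lambda\in\mathbb R,\qquad\|w\|+|\lambda|\le M\|w+\lambda V\|_B.$$
In that case $(w,\lambda)\mapsto(w+\lambda V)|_B$ is a bijection onto $\mathbb R^B$. So every $z\in\mathbb R^m$ has a unique decomposition
$$z=w+\ell(z)V+y,\qquad w\in W,\quad y=0\text{ on }B.\tag{3.1}$$
The **associated form** $\ell$ vanishes on $W$, and satisfies $\ell(V)=1$ and $|\ell(z)|\le M\|z\|_B$. In particular, the entries in row $x$ of $a\otimes\ell$ are at most $M|a(x)|$ in absolute value.

**Lemma 3.1.** *Let $(W,V)$ be $M$-controlled on $B$, and let $V'=V$ on $B$ with $\|V'\|\le1$. Let $i\notin B$, $0<r\le1$ and $b=\alpha V'+y$, where*
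$$|\alpha|\le1,\qquad\|y\|\le2,\qquad|y(i)|\ge r,\qquad\|y\|_B\le\frac r{2M}.$$
*Then $(W+\mathbb Rb,V')$ is $(19M/r)$-controlled on $B\cup\{i\}$.*

*Proof.* Let $z=w+\mu b+\lambda V'$ with $w\in W$. Put $\zeta:=\|z\|_{B\cup\{i\}}$ and $N:=\|w\|+|\lambda+\mu\alpha|$. Reading the identity $z-\mu y=w+(\lambda+\mu\alpha)V'$ on $B$, and then at $i$, gives
$$N\le M\zeta+|\mu|r/2,\qquad|\mu|r\le\zeta+N.$$
Hence $|\mu|r\le4M\zeta$ and $N\le3M\zeta$. The first bound shows that $b\notin W$. Since $\|b\|\le3$, we also get $\|w+\mu b\|+|\lambda|\le N+4|\mu|\le19M\zeta/r$. ∎

Put $\delta:=1/(1200m)$ and define successively, for $j=1,\dots,m$,
$$M_j:=19^m\prod_{i<j}\frac{20}{g_i},\qquad\delta_j:=\begin{cases}\delta&\text{if }j<m,\\ \delta/M_m&\text{if }j=m,\end{cases}\qquad g_j:=\frac{\delta_j}{4mM_j}.\tag{3.2}$$
Then $g_{j+1}\le g_j/2$ and $\varepsilon_j=1/400$ for $j<m$, while $\varepsilon_m=1/(400M_m)$. These numbers depend only on $n$.

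The next proposition describes an adversary who fixes the players' decisions in at most one new state per call, and never in state $m$.

**Proposition 3.2.** *Let $0\le k\le m-1$. The first $k$ calls of any deterministic algorithm can be answered so that there exist $G\in\mathcal G$, a subspace $W$ and a set $K\subset\{1,\dots,m-1\}$ with $|K|\le k$ having the following properties. Write $V$ for the solution of (2.5), $s:=GV$ and $j:=\min(\{1,\dots,m\}\setminus K)$.*

*(a) Every reply given is the correct reply $(v,Gv)$ for $G$, and $v\in W$.*

*(b) We have $s=0$ outside $K$, and $\operatorname{dist}(s(x),[0,g_x])\ge g_j$ for $x\in K$.*

*(c) The pair $(W,V)$ is $M$-controlled on $B:=K\cup\{m\}$, where $M:=19^{|K|-m}M_j$.*

*(d) We have $|G(x,y)-\bar G(x,y)|\le|K|\delta_x/m$ for all $x,y$.*

*Proof.* For $k=0$, take $G=\bar G$, $W=\{0\}$ and $K=\emptyset$. Then $V=-\mathbf 1$, $s=0$ and $M=1$.

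Suppose the properties hold after $k\le m-2$ calls. Then $j<m$ and $19M\le M_j$. Put $g:=g_j$. Let $F$ be the next call and $v$ its solution for $G$. Write $v=w+\alpha V+y$ as in (3.1), with $\alpha=\ell(v)$. If $v\in W$, reply $(v,Gv)$ and change nothing. Otherwise there are two cases.

**Case A: $\|y\|\ge|\alpha|$.** Here $y\neq0$. Choose $i\notin B$ with $|y(i)|=\|y\|$. Reply $(v,Gv)$, and set $W':=W+\mathbb Rv$ and $K':=K\cup\{i\}$. Lemma 3.1, with $b=(v-w)/\|y\|$ and $r=1$, shows that $(W',V)$ is $19M$-controlled on $B\cup\{i\}$. Let $\ell'$ be the associated form, and set
$$G':=G-g\,e_i\otimes\ell'.$$
Only row $i$ changes, by at most $gM_j\le\delta_i/m$ in each entry. This gives (d). Since $G'=G$ on $W'$, Lemma 2.1 gives (a). Finally, $G'V=s-ge_i$ and $H(s-ge_i)=V$. So the value is still $V$, and (b) and (c) follow.

**Case B: $\|y\|<|\alpha|$.** In this case we change $G$ before replying. By Lemma 2.1(ii), we may assume that $\alpha=1$ and $\|y\|<1$.

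*Step 1: the rows outside $K$.* For $t\in T$, put
$$V_t:=V+gc(t)e_j,\qquad a_t(x):=\mathbf 1_{x\notin K}\big(gt\,\mathbf 1_{x=j}-gc(t)G(x,j)\big),\qquad G_t:=G+a_t\otimes\ell.$$
We have $\|a_t\|\le3.5g$ and $|a_t(m)|\le\varepsilon_mg/2$. By (3.2), each entry in a row $x$ changes by at most $\delta_x/m$. Hence $G_t\in\mathcal G$.

Let $v_t$ be the unique vector with $v_t=v$ on $K$ and $v_t=F(G_tv_t)$ outside $K$; it exists by contraction. Put $u_t:=v_t-v$. Since $\ell(v)=1$,
$$G_tv_t=Gv+a_t+G_tu_t.\tag{3.3}$$
As $F_x$ is 1-Lipschitz, $|u_t(x)|\le|a_t(x)|+\varepsilon_x\|u_t\|$ for every $x$. Therefore
$$\|u_t\|\le4g,\qquad\|u_t\|_B=|u_t(m)|\le5\varepsilon_mg=\frac g{80M_m}.\tag{3.4}$$
At $j$, the right-hand side of (3.3) is within $5\varepsilon_jg=g/80$ of $(Gv)(j)+gt$. Thus
$$|u_t(j)-g\Phi(t)|\le\frac g{80},\qquad\text{where}\quad\Phi(t):=\frac{F_j((Gv)(j)+gt)-v(j)}g.\tag{3.5}$$

*Step 2: the choice of $t$.* We have $v_t=w+V_t+y_t$ with $y_t:=y+u_t-gc(t)e_j$. The function $y(j)/g+\Phi$ is convex or concave. By Lemma 2.2 and (3.5), we can fix $t\in T$ such that
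$$|y_t(j)|\ge g/16-g/80=g/20.$$
By (3.4), $\|y_t\|\le2$ and $\|y_t\|_B\le g/(80M)$. Set $W':=W+\mathbb Rv_t$ and $K':=K\cup\{j\}$. Lemma 3.1 with $r=g/20$ shows that $(W',V_t)$ is controlled on $B\cup\{j\}$ with constant
$$19M\cdot20/g=19^{|K'|-m}M_{j+1}.\tag{3.6}$$

*Step 3: the rows in $K$.* By (3.4), $\ell(v_t)=1+\ell(u_t)\ge1/2$. Define
$$a'(x):=-\mathbf 1_{x\in K}\frac{(Gu_t)(x)}{\ell(v_t)},\qquad G':=G_t+a'\otimes\ell.$$
Then $\|a'\|\le g/50$, so (d) holds for $G'$ and $K'$. We have $G'v_t=Gv$ on $K$ and $G'v_t=G_tv_t$ outside $K$. It follows that $v_t=F(G'v_t)$, and we reply $(v_t,G'v_t)$. Since $G'=G$ on $W$, property (a) holds.

It remains to identify the new value. As $j\notin B$, we have $\ell(V_t)=1$, and so
$$G'V_t=s+gc(t)Ge_j+a_t+a'.$$
Outside $K$, this vector equals $gt\,e_j$. On $K$, it is within $g/2$ of $s$, so by (b) its image under $H$ is unchanged there. Hence $H(G'V_t)=V_t$, and $V_t$ is the value for $G'$. The distances in (b) are now at least $g/2\ge g_{j+1}$ on all of $K'$. The new smallest index outside $K'$ is at least $j+1$, so (b) holds, and (c) follows from (3.6). ∎

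We can now prove the main result.

**Theorem 3.3.** *For every $n\ge2$ and $\beta>0$, there are payoffs $0<\psi<\phi$ on $n$ states and a state $x_*$ with the following property. For every deterministic algorithm making at most $n-2$ calls, there are two generators that give it the same replies, such that $x_*\in\{V=\psi\}$ for the first and $x_*\in\{V=\phi\}$ for the second.*

*Consequently, the smallest worst-case number of calls with which a deterministic algorithm can compute $V$ is exactly $n-1$.*

*Proof.* Use the parameters (3.2) and $x_*=m$, and answer the calls as in Proposition 3.2. For the resulting matrix $G$, we have $s(m)=0$ and hence $V(m)=-1$.

Put $s':=s+g_me_m$ and $V':=H(s')=V+\frac12g_me_m$. Then $\ell(V')\ge1-M_mg_m/2\ge1/2$. Set
$$a:=\frac{s'-GV'}{\ell(V')}=\frac{g_m(e_m-\frac12Ge_m)}{\ell(V')},\qquad G':=G+a\otimes\ell.$$
Every entry changes by at most $3g_mM_m<\delta_m/m$. Together with (d), this gives $G'\in\mathcal G$. Since $G'=G$ on $W$, both matrices give the same replies. But $G'V'=s'$, so $V'$ is the value for $G'$, and $V'(m)=-1+g_m/2$.

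The matching upper bound was noted in Section 2. ∎

### 3.2 Second case: randomized algorithms

The adversary above reacts to the calls, so it says nothing about randomized algorithms. We now build one law on $\mathcal G$ that is hard for all of them. Let $m$ be large, and take
$$\delta_x=\delta:=m^{-4},\qquad\eta:=m^{-8},\qquad g_x:=\eta^{2x},\qquad\rho_j:=\eta^{2j+1}\quad(0\le j\le m).$$
Thus $g_j=\eta\rho_{j-1}$ and $\rho_j=\eta g_j$. In this subsection, $|\cdot|$ and $\operatorname{dist}$ are Euclidean. The symbols $O$ and $o$ refer to $m\to\infty$, uniformly in everything else. The absolute row and column sums of $G\in\mathcal G$ are at most $\varepsilon:=3m^{-3}$, so its Euclidean operator norm is at most $\varepsilon$.

For $t\in T^m$, put $s_t:=(g_xt_x)_x$, $V_t:=H(s_t)$ and
$$\mathcal G_t:=\{G\in\mathcal G:\ \|GV_t-s_t\|<g_m/2\}.$$
If $G\in\mathcal G_t$, then $H(GV_t)=V_t$, so $V=V_t$, and $t$ can be read from $GV$. The sets $\mathcal G_t$ are therefore disjoint. They are open and convex, and $\mathcal G_t$ contains
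$$G_t^*:=\bar G+(s_t-\bar GV_t)V_t^{\top}/|V_t|^2=\bar G+O(\eta^2).$$
Let **$\mathbf P$ be the normalized Lebesgue measure on $\Omega:=\bigcup_t\mathcal G_t$.**

Let $\partial$ be the set of $G\in\Omega$ such that $|G(x,y)-\bar G(x,y)|\ge\delta-m^{-7}/2$ for some $x,y$. The homothety with centre $G_t^*$ and ratio $1-m^{-3}$ maps $\mathcal G_t$ into $\mathcal G_t\setminus\partial$. Hence
$$\mathbf P(\partial)\le1-(1-m^{-3})^{m^2}\le1/m.\tag{3.7}$$

Fix a deterministic Borel algorithm making $q<m$ calls, and let $W_k$ be the span of the solutions of its first $k$ calls. By Lemma 2.1, the matrices giving a prescribed sequence of $k$ replies form a **slice**: the intersection of $\mathcal G$ with an affine space of direction $\{N:N|_{W_k}=0\}$. The solution of a call depends on $G$, so conditioning on its reply need not preserve the uniform law. The distortion is small, however.

**Lemma 3.4.** *Let $G$ be uniform on $\mathcal G$, and let $k\le q$. Given the first $k$ replies, $G$ has a density with respect to Lebesgue measure on the slice. The ratio of its supremum to its infimum is at most $\big(\frac{1+\varepsilon}{1-\varepsilon}\big)^{mk}=1+O(1/m)$.*

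*Proof.* We argue by induction on $k$, the case $k=0$ being clear. On a slice $\Sigma$, the space $W=W_k$ and the next call $F$ are fixed. If the solution $v$ belongs to $W$ for one $G\in\Sigma$, the reply is constant on $\Sigma$ and there is nothing to prove.

Otherwise, put $p:=Gv$, so that the reply is $(F(p),p)$. Partition $\mathbb R^m$ into finitely many boxes on each of which $F(p)=\Lambda p+b$, with $\Lambda$ diagonal and of norm at most $1$. Where $p$ lies in a given box, it agrees with the smooth function $(\mathrm{Id}-G\Lambda)^{-1}Gb$ of $G\in\Sigma$. The differential there is
$$N\longmapsto(\mathrm{Id}-G\Lambda)^{-1}Nv\qquad(N|_W=0).$$
This map is onto, with Jacobian $\operatorname{dist}(v,W)^m/\det(\mathrm{Id}-G\Lambda)$. Both $v$ and $\Lambda$ are functions of $p$. By the coarea formula, the conditional density given $p$ is thus proportional to the previous density times $\det(\mathrm{Id}-G\Lambda)$. This determinant lies in $[(1-\varepsilon)^m,(1+\varepsilon)^m]$. ∎

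We next measure the algorithm's progress. On $\Omega$, let $V^j$ agree with $V$ on $\{1,\dots,j\}$ and equal $-1$ elsewhere. For $0\le j\le m$, define
$$\nu_j:=\min\{k\le q:\ \operatorname{dist}(V^j,W_k)\le\rho_j\},\qquad\min\emptyset:=\infty.$$
Since $|V^j-V^{j-1}|+\rho_j\le\rho_{j-1}$, we have $1\le\nu_0\le\nu_1\le\dots\le\nu_m$. For $1\le j\le m$, consider the events
$$L_j:=\{\nu_j=\nu_{j-1}<\infty\},\qquad A_j:=\Big\{\nu_{j-1}<\infty,\ \operatorname{dist}\big(e_j,\,W_{\nu_{j-1}-1}+\mathbb RV^{j-1}\big)\ge\tfrac14\Big\}.$$
On $L_j$, scale $j$ costs no further call. On $A_j$, the direction $e_j$ is still unexplored when that scale is reached. Let $\mathcal F_j$ be the finite $\sigma$-field generated by $\nu_0,\dots,\nu_j$ and $A_1,\dots,A_{j+1}$, where $A_{m+1}:=\emptyset$.

**Lemma 3.5.** *If $A\in\mathcal F_{j-1}$ and $A\subset A_j$, then $\mathbf P\big((A\cap L_j)\setminus\partial\big)\le(\frac34+o(1))\,\mathbf P(A)$.*

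*Proof.* We may assume that $A$ is an atom, on which $\nu_{j-1}=k$. Fix the first $k-1$ replies, with slice $\Sigma$, and fix $t_1,\dots,t_{j-1}$. Let $\Sigma'$ be the corresponding part of $\Sigma\cap\Omega$, and suppose that it meets $A$. Write $W:=W_{k-1}$, $U:=V^{j-1}$ and $g:=g_j$. Then
$$\operatorname{dist}(U,W)>g/\eta,\qquad\operatorname{dist}(e_j,W+\mathbb RU)\ge1/4.\tag{3.8}$$
Moreover, $A\cap\Sigma'=\{\nu_{j-1}=k\}\cap\Sigma'$, because the fixed data and this equality determine all the generators of $\mathcal F_{j-1}$. By (3.8), there is a linear form $\ell$ of norm at most $\eta/g$ with $\ell|_W=0$ and $\ell(U)=1$. We fix one.

*Step 1: changing $t_j$.* Let $G\in\Sigma'\cap\mathcal G_t$ and $\theta\in T$. Let $t'$ be $t$ with $t_j$ replaced by $\theta$. Both $V_t$ and $V_{t'}$ are within $g$ of $U$, so $\ell(V_t)$ and $\ell(V_{t'})$ are $1+O(\eta)$. Define
$$G^\theta:=G+a\otimes\ell,\qquad a:=\frac{s_{t'}-s_t-G(V_{t'}-V_t)}{\ell(V_{t'})}=(\theta-t_j)g\,e_j+o(g).$$
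Then $G^\theta=G$ on $W$, $G^\theta-G=O(\eta)$, and $G^\theta V_{t'}-s_{t'}=GV_t-s_t$. So if $G\notin\partial$, we have $G^\theta\in\Sigma'\cap\mathcal G_{t'}$.

For fixed $t$ and $\theta$, the map $G\mapsto G^\theta$ is affine on the affine hull of $\Sigma$. Its linear part acts on each row by the same rank-one modification of the identity. Its determinant is
$$\big(\ell(V_t)/\ell(V_{t'})\big)^m=1+o(1).\tag{3.9}$$

*Step 2: if $G\in(A\cap L_j\cap\Sigma')\setminus\partial$, then $G^\theta\in A\setminus L_j$ for some $\theta$.* Let $F$ be the $k$-th call, and let $v$ and $v^\theta$ be its solutions for $G$ and $G^\theta$. Since $\nu_j=k$ for $G$, the vector $V^j$ is within $\rho_j$ of $W+\mathbb Rv$ but not of $W$. After rescaling the call by Lemma 2.1(ii), we thus have
$$v=w+U+gc(t_j)e_j+o(g)\qquad\text{for some }w\in W.$$
In particular, $\ell(v)=1+o(1)$. The identity
$$G^\theta v^\theta=Gv+\ell(v)a+G^\theta(v^\theta-v)$$
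and the Lipschitz property of $F$ give $|v^\theta-v|=O(g)$. Hence $G^\theta v^\theta=Gv+(\theta-t_j)ge_j+o(g)$. Applying $F$, we obtain
$$v^\theta=w+U+g\Phi(\theta)e_j+o(g),\qquad\Phi(\theta):=c(t_j)+\frac{F_j((Gv)(j)+(\theta-t_j)g)-v(j)}g.\tag{3.10}$$
The function $\Phi$ is convex or concave, and $|\Phi|\le6$ on $T$. So $\operatorname{dist}(U,W+\mathbb Rv^\theta)=O(g)\le\rho_{j-1}$, and $G^\theta\in A$ for every $\theta\in T$.

By Lemma 2.2, choose $\theta$ with $|\Phi(\theta)-c(\theta)|\ge1/16$. If $G^\theta$ belonged to $L_j$, there would be $w'\in W$ and $\lambda\in\mathbb R$ with
$$U+gc(\theta)e_j=w'+\lambda v^\theta+o(g).$$
Applying $\ell$ gives $\lambda=1+o(1)$. Substituting (3.10) and working modulo $W+\mathbb RU$ then gives
$$|c(\theta)-\Phi(\theta)|\,\operatorname{dist}(e_j,W+\mathbb RU)=o(1).$$
This contradicts (3.8).

*Step 3: comparing volumes.* Send each $G$ of Step 2 to $G^\theta$, for the smallest $\theta$ such that $G^\theta\in A\setminus L_j$. Necessarily $\theta\ne t_j$. A preimage is determined by its image and by its own $t_j$, so this map is at most three-to-one. By (3.9), Lebesgue measure on $\Sigma$ satisfies
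$$\operatorname{vol}\big((A\cap L_j\cap\Sigma')\setminus\partial\big)\le(3+o(1))\operatorname{vol}\big((A\setminus L_j)\cap\Sigma'\big).$$
By Lemma 3.4, the same holds for the conditional law of a uniform element of $\mathcal G$. Sum over $t_1,\dots,t_{j-1}$ and integrate over the replies. On $\Omega$, the measure $\mathbf P$ is a constant multiple of that uniform law, so
$$\mathbf P\big((A\cap L_j)\setminus\partial\big)\le(3+o(1))\,\mathbf P(A\setminus L_j).$$
These two events are disjoint subsets of $A$, and the lemma follows. ∎

**Theorem 3.6.** *There is an absolute constant $C$ such that, for all large $n$ and all $\beta>0$, there are payoffs $1\le\psi<\phi\le3$ on $n$ states and a law on generators with $\max_x|Q(x,x)|\le2\beta$ having the following property. Every randomized algorithm making at most $n/6$ calls outputs a function $\widehat V$ with $\|\widehat V-V\|\le n^{-16n}$ with probability at most $C/n$.*

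*Proof.* Use the law $\mathbf P$. By conditioning on the seed, we may assume that the algorithm is deterministic. Each $V(x)$ is $-1$ or $-1+g_x/2$, and $n^{-16n}<g_m/4$. So rounding a successful output gives $V$ exactly. Add a last call in which $F$ is constant, equal to the rounded output. With $q:=\lfloor n/6\rfloor+1$, it is enough to prove that $\mathbf P(V\in W_q)=O(1/m)$.

Put $\xi_j:=\mathbf 1_{A_j\cap L_j}$, which is $\mathcal F_j$-measurable, and $Y:=\sum_j\mathbf 1_{A_j}$. For large $m$, Lemma 3.5 gives
$$\mathbf E[\xi_j\mid\mathcal F_{j-1}]\le0.76\cdot\mathbf 1_{A_j}+\mathbf P(\partial\mid\mathcal F_{j-1}).$$
By (3.7), the sum $\sum_j\mathbf P(\partial\mid\mathcal F_{j-1})$ has mean at most $1$. The martingale sum $\sum_j(\xi_j-\mathbf E[\xi_j\mid\mathcal F_{j-1}])$ has variance at most $m$. By the inequalities of Markov and Chebyshev, with probability $1-O(1/m)$,
$$\sum_j\xi_j\le0.76\,Y+m/100.\tag{3.11}$$

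Now suppose that $V\in W_q$. Then $\nu_m\le q$, so at most $q$ of the events $L_j$ fail. Therefore
$$\sum_j\xi_j\ge Y-q.\tag{3.12}$$
If $A_j$ fails, let $z=w+\lambda V^{j-1}$ be the orthogonal projection of $e_j$ onto $W_{\nu_{j-1}-1}+\mathbb RV^{j-1}$. Since $|z|\le1$, the definition of $\nu_{j-1}$ gives $|\lambda|\le1/\rho_{j-1}$. Also $\operatorname{dist}(V^{j-1},W_q)\le|V^{j-1}-V|\le g_j$. Hence $\operatorname{dist}(e_j,W_q)\le\frac14+\eta$, and the projection of $e_j$ onto $W_q$ has squared norm at least $1/1.1$. Over all $j$, these squared norms sum to $\dim W_q\le q$. It follows that
$$Y\ge m-1.1\,q.\tag{3.13}$$
Together, (3.11)–(3.13) give $0.23\,m\le1.264\,q$. This is false for large $m$, since $q\le m/6+2$. So $V\in W_q$ can occur only when (3.11) fails. ∎

### 3.3 Auxiliary results and discussion

#### 3.3.1 The number of steps of the forward algorithm

We return to functions on $E$ and write $\mathcal Lu:=\mathcal Q[u]-\beta u$. In [1], the function $V_k$ is computed from $D_k^{(1)}:=\{\mathcal L\psi\le0\}\setminus S_k$ by
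$$V_k^{(i)}(x):=R_x\big(h(D_k^{(i)}),h(S_k)\big),\qquad D_k^{(i+1)}:=D_k^{(i)}\cap\{\mathcal LV_k^{(i)}\le0\},$$
until the set no longer changes. Each $V_k^{(i)}$ costs one linear system, or *step*: it equals $\psi$ on $D_k^{(i)}$, equals $\phi$ on $S_k$, and satisfies $\mathcal LV_k^{(i)}=0$ elsewhere. The algorithm ends after $V_0$ if $V_0\le\phi$, and otherwise when $S_{k+1}=S_k$.

We use the following facts from [1, Theorems 3.1 and 3.9, Lemma 3.5]. The time $h(\{V_0=\psi\})$ is optimal for $V_0$. We have $V_k^{(i)}\le V_k\le V_0$, and $V_k\le\phi$ for $k\ge1$.

**Proposition 3.7.** *The forward algorithm computes at most $n$ functions $V_k$ and takes at most $(n-1)(n+2)/2$ steps, including those for $V_0$.*

*Proof.* Let $z$ maximize $\psi$. Then $\mathcal L\psi(z)\le0$ and $V_k^{(i)}\le V_0\le\psi(z)$. So $z$ is never removed from a set $D_k^{(i)}$ that contains it. If $D_0^{(1)}=E$, then $V_0=\psi$ takes one step. Otherwise $V_0$ takes at most $n-1$ steps.

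Suppose that $V_0\not\le\phi$. For $k\ge1$, we have $z\in S_k$ exactly when $\phi(z)=\psi(z)$. Thus $\sigma_k:=|S_k\setminus\{z\}|\le n-1$ decreases strictly along the run. It never vanishes: otherwise $S_k\subset\{V_0=\psi\}$, and stopping at $h(\{V_0=\psi\})$ would give $V_0\le V_k\le\phi$. So at most $n-1$ functions follow $V_0$.

While $V_k$ is computed, at most $n-1-\sigma_k$ states can be removed, so it takes at most $n-\sigma_k$ steps. The total is at most
$$(n-1)+\sum_{\sigma=1}^{n-1}(n-\sigma)=\frac{(n-1)(n+2)}2.\qquad∎$$

#### 3.3.2 On accuracy and on the model

The gaps (3.2) are doubly exponentially small, whereas those of Theorem 3.6 have $O(n\log n)$ bits. High accuracy is necessarily involved when the jump rates are comparable to $\beta$. Indeed, if $\max_x|Q(x,x)|\le2\beta$ and $\phi\le3$, iterating (2.2) with $\lambda=2\beta$ reaches accuracy $\epsilon$ in $O(\log(1/\epsilon))$ calls, whatever $n$ is. Conversely, apply Theorem 3.6 with the largest $n$ such that $n^{-16n}\ge\epsilon$. It shows that $\Omega(\log(1/\epsilon)/\log\log(1/\epsilon))$ calls are needed on this class.

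Our bounds count calls, not arithmetic operations. An algorithm may read a column of $\mathcal Q$ at the price of one call. Algorithms that read $\mathcal Q$ freely, solve adjoint equations, or pose problems on an enlarged chain are outside the model. We do not claim that the constant $1/6$ is optimal.

## 4 Example: a birth-death process attaining the worst case

Let $E=\{0,\dots,m\}$ with $m=n-1$, and let $Q(x,y)=1$ when $|x-y|=1$, with no other jumps. Take
$$\beta=\tfrac12,\qquad\psi(x)=2^{-x},\qquad\phi=(1+4^{-m})\psi.$$

**Theorem 4.1.** *For every $n\ge2$, the forward algorithm computes $n$ functions $V_k$ and takes $(n-1)(n+2)/2$ steps on this game. Both bounds of Proposition 3.7 are therefore attained.*

*Proof.* The functions $\mathcal L\psi$ and $\mathcal L\phi$ are negative at $0$, zero on $\{1,\dots,m-1\}$, and positive at $m$. Put $\omega(x):=2^x-2^{-x}$.

Let $D=\{0,\dots,d\}$, and write $u(x):=R_x(h(D),h(S))-\psi(x)$. Then $u=0$ on $D$. If $S=\{k,\dots,m\}$ with $d<k\le m$, the linear system gives
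$$u(x)=4^{-m}\psi(k)\,\frac{\omega(x-d)}{\omega(k-d)}\qquad(d\le x\le k).\tag{4.1}$$
If $S=\emptyset$ and $d<m$, it gives
$$u(x)=\frac{2^{-m-1}\,\omega(x-d)}{2^{m-d}+2^{d-m-1}}\qquad(d\le x\le m).\tag{4.2}$$
In both cases $u(d+1)>0$. So, for $d\ge1$, the function $\mathcal L(\psi+u)$ is positive at $d$ and equals $\mathcal L\psi\le0$ below $d$. Each step thus removes only the largest element of $D$, until $D=\{0\}$. The state $0$ maximizes $\psi$ and is never removed. Hence $V_0$ takes $m$ steps, and an iteration with $S=\{k,\dots,m\}$ takes $k$ steps.

By (4.2) with $d=0$, for $x\ge1$,
$$\frac{V_0(x)-\psi(x)}{\psi(x)}=\frac{4^x-1}{2\cdot4^m+1}>4^{-m}.$$
Therefore $S_1=\{1,\dots,m\}$. Suppose that $S_k=\{k,\dots,m\}$ with $k<m$. By (4.1) with $d=0$, we have $V_k(k-1)<\phi(k-1)$. Consequently
$$\mathcal LV_k(k)=V_k(k-1)-\phi(k-1)<0,\qquad\mathcal LV_k(x)=\mathcal L\phi(x)\ge0\quad(x>k).$$
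So $S_{k+1}=\{k+1,\dots,m\}$. The algorithm thus computes $V_0,\dots,V_m$, in $m+\sum_{k=1}^mk=(n-1)(n+2)/2$ steps. ∎

**Remark 4.2.** The count does not depend on how ties are treated. Replace $(\psi,\phi)$ by $(\psi+\theta,\phi-\theta)$ for a small constant $\theta>0$. The equalities $\mathcal L\psi=0$ and $\mathcal L\phi=0$ become $\mathcal L\psi<0$ and $\mathcal L\phi>0$, and the strict inequalities persist. The run is therefore unchanged. Since $\{V_0=\phi\}=\emptyset$, the alternative initial set $\{V_0\ge\phi\}$ of [1] also gives the same run.
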